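\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\dtv}{d_{\rm TV}}
\newcommand{\tO}{\widetilde O}
\newcommand{\eps}{\varepsilon}

\title{Locality and incremental universality\\ of the eigenvectors of Wigner matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask what a block made of $r$ coordinates of $m$ consecutive eigenvectors of an $n\times n$ real symmetric Wigner matrix retains of the law of the entries. The entries are assumed to have stretched exponential tails and smooth positive densities, whose logarithms have polynomially bounded derivatives. For $r,m\le n^{1-c}$ the law of the block depends, up to a vanishing error in total variation, only on the laws of the entries in the corresponding $r$ rows. If two ensembles share the off-diagonal moments of order less than $k$ and the diagonal moments of order less than $k/2$, where $k\ge3$, their blocks are asymptotically indistinguishable when $r^2(m/n)^k\le n^{-c}$. When $r^2(m/n)^k\ge n^{c}$ and the eigenvalues stay away from the centre of the spectrum, the $k$-th cumulant of the entries can be recovered from one block.
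\end{abstract}

\section{Introduction}

The eigenvectors of the Gaussian orthogonal ensemble (GOE) form a Haar distributed orthogonal matrix. How much of this survives for other Wigner ensembles has been studied since the four moment theorem \cite{tv1}. Tao and Vu \cite{tv2} and Knowles and Yin \cite{ky} compared small collections of eigenvector entries of ensembles with matching moments. Bourgade and Yau \cite{by} and Marcinek and Yau \cite{my} proved that finitely many entries are asymptotically Gaussian, with no matching. Recently Benigni and Lopatto \cite{bl} reached an explicit growing number of projections for smooth entry laws, and the laws of the largest entries were found in \cite{bbs}, \cite{bl}, \cite{os}. Certain global averages follow the Haar prediction under moment conditions \cite{bg}, \cite{bpz}.

Universality cannot extend to the whole spectral decomposition, which determines the matrix. Already the entry $f(H)_{ij}$ of a fixed smooth function of a Wigner matrix $H$ keeps, in the limit, a term proportional to $H_{ij}$ \cite{prs}. So the law of the entries must reappear somewhere between a few eigenvector entries and all of them.

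Cicuta and Pernici \cite{cp} proposed to compare Wigner ensembles with one another, giving no special role to the Gaussian one, and to grade universality by the number of shared moments. They called this incremental universality. For correlators of traces, each further shared even moment removes one more order in $1/n$ from the difference between two ensembles.

This note shows that for eigenvectors the grading is an effect of order one, and it locates the steps. We observe $r$ coordinates of $m$ consecutive eigenvectors and allow every measurable statistic of these $rm$ numbers. The entries have regular densities, in the sense of Section 2. There are two findings. First, for $r,m\le n^{1-c}$, the rows of the matrix that are not observed leave no trace of their law. Second, away from the centre of the spectrum, the $k$-th moment of the entries becomes detectable when $r^2(m/n)^k$ passes through $n^{o(1)}$. Both statements hold also where the block is far from Haar distributed.

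The Conclusions compare the results with earlier work and list their limitations. All proofs are in the Supporting information appendix.

\section{Locality of the eigenvector coordinates}

We call a centred probability law \emph{regular} if it has a smooth positive density $\rho$ such that, for all $p\ge1$, $x\in\mathbb R$ and $y>0$,
\begin{equation}
|\rho^{(p)}(x)|\le C_p(1+|x|)^{C_p}\rho(x),\qquad \int_{|x|>y}\rho(x)\,dx\le Ce^{-y^{1/C}} .
\label{regular}
\end{equation}
Finite mixtures of Gaussians, and densities $e^{-V}$ with $V$ a confining polynomial, are regular once centred.

Let $H=n^{-1/2}(x_{ij})$ be real symmetric of order $n$. The $x_{ij}$, $i\le j$, are independent, have regular laws that do not depend on $n$, and have variance $1$ for $i\ne j$. The indices $1,\dots,r$ are called \emph{visible} and the others \emph{hidden}. The law of $x_{ij}$ may depend on whether $i=j$ and on how many of $i,j$ are visible, so there are at most five laws. We call $H$ a \emph{Wigner matrix} if there is one diagonal and one off-diagonal law.

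Let $\lambda_1<\dots<\lambda_n$ be the eigenvalues and $u_1,\dots,u_n$ the unit eigenvectors, taken with independent uniform signs. For a deterministic set $I$ of $m$ consecutive labels, in the bulk or at the edge, the object of this note is the block
\[
U_{r,I}(H)=\big(u_l(i)\big)_{1\le i\le r,\ l\in I}.
\]
We write $\dtv$ for the total variation distance between the laws of two random variables.

\begin{theorem}\label{th1}
Let $H$ and $H'$ be as above, and suppose that their entries in the first $r$ rows have the same laws. Fix $c,\xi>0$. For $n$ large, uniformly in $1\le r,m\le n^{1-c}$ and in $I$,
\[
\dtv\big(U_{r,I}(H),U_{r,I}(H')\big)\le n^{\xi}\Big[\Big(\frac mn\Big)^{1/4}+\Big(\frac rn\Big)^{1/2}\Big].
\]
\end{theorem}

The hidden minor contains all but a vanishing fraction of the entries. No moment matching is required there beyond the normalisation, so it may be replaced by a GOE minor. The latter is invariant under rotations of the hidden coordinates. After the replacement, the conditional law of the block given the first $r$ rows depends only on the two matrices
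\[
(H_{ij})_{i,j\le r}\qquad\text{and}\qquad \big((H^2)_{ij}\big)_{i,j\le r}.
\]
In the range of Theorem \ref{th1}, all the non-universality of the block is therefore carried by these two $r\times r$ corners.

\section{Incremental universality of the $r\times m$ blocks}

Let $\gamma_l$ be the quantile of order $l/n$ of the semicircle law on $[-2,2]$, and put
\[
\delta=\frac mn,\qquad \bar\gamma=\frac1m\sum_{l\in I}\gamma_l,\qquad P_I=\sum_{l\in I}u_lu_l^T .
\]
The block determines the visible corner of $P_I$. The following heuristic, which is not used in the proofs, suggests the threshold. For $i\ne j$ the variable $nm^{-1/2}(P_I)_{ij}$ behaves like $\bar\gamma\sqrt\delta\,x_{ij}$ plus a Gaussian of order one. Its $k$-th cumulant is then of order $\delta^{k/2}$, and about $r^2$ samples of it are available.

\begin{theorem}\label{th2}
Fix $k\ge3$ and $c>0$. Let $H,H'$ be Wigner matrices with regular laws, whose off-diagonal moments of order less than $k$ agree and whose diagonal moments of order less than $k/2$ agree. There is $c'>0$ such that, for $n$ large, all $1\le r\le n$ and all $I$,
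\[
r^2\Big(\frac mn\Big)^k\le n^{-c}\quad\Longrightarrow\quad \dtv\big(U_{r,I}(H),U_{r,I}(H')\big)\le n^{-c'} .
\]
\end{theorem}

For the converse, form $N=\lfloor r/k\rfloor$ groups of $k$ visible indices. With $e_j$ the coordinate vectors and $\omega=e^{2\pi i/k}$, define
\begin{equation}
a_\alpha=\sum_{j=1}^k\omega^je_{k(\alpha-1)+j},\qquad
y_{\alpha\beta}=\frac n{\sqrt m}\,a_\alpha^TP_I\,a_\beta ,
\label{ydef}
\end{equation}
\[
\hat\kappa_k=\frac1{k^2\bar\gamma^k\delta^{k/2}}\binom N2^{-1}\sum_{\alpha<\beta\le N}y_{\alpha\beta}^k .
\]

\begin{theorem}\label{th3}
Fix $k\ge3$ and $c>0$. Let $H$ be a Wigner matrix with regular laws and let $\kappa_k$ be the $k$-th cumulant of $x_{12}$. Suppose that $|\gamma_l|\ge c$ for all $l\in I$, that $m\le n^{1-c}$, and that
\[
r^2\Big(\frac mn\Big)^k\ge n^{c}.
\]
Then $\hat\kappa_k\to\kappa_k$ in probability. Consequently $\dtv(U_{r,I}(H),U_{r,I}(H'))\to1$ for two such matrices with different $\kappa_k$. This consequence holds without the condition $m\le n^{1-c}$.
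\end{theorem}

To read the two theorems together, take $r=n^a$ and $m=n^{1-b}$ with $0<a,b\le1$, and a window away from the centre. Consider two ensembles with the same diagonal law, whose off-diagonal moments first differ at order $k$. Then
\begin{equation}
\dtv\big(U_{r,I}(H),U_{r,I}(H')\big)\longrightarrow
\begin{cases}0&\text{if } k>2a/b,\\ 1&\text{if } k<2a/b.\end{cases}
\label{steps}
\end{equation}
For even laws, as in \cite{cp}, the moment $v_{2j}=\E x_{12}^{2j}$ enters on the line $r(m/n)^j=n^{o(1)}$. For instance, suppose that the fourth moments differ and $m=n^{3/4}$. Then no test distinguishes the ensembles from $n^{1/2-c}$ coordinates of these eigenvectors, while $n^{1/2+c}$ coordinates suffice.

\section{Conclusions}

We place the results next to what was known.

\begin{itemize}
\item The works \cite{tv2}, \cite{ky}, \cite{by}, \cite{my}, \cite{bl} treat collections of entries that are asymptotically independent Gaussians. For a block of a Haar matrix this behaviour holds in total variation when $rm=o(n)$ \cite{jm}, \cite{st}. Theorem \ref{th2} with $k=3$ transfers it to all regular Wigner matrices, provided $m\le n^{1-c}$. Theorems \ref{th1} and \ref{th2} go on to blocks with up to $n^{2-c}$ entries, for arbitrarily small $c$, whose laws need be neither Gaussian nor Haar.

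\item A dependence on the law of the entries was known for finitely many entries of a fixed function of $H$ \cite{prs}. Theorem \ref{th1} shows that, for $r,m\le n^{1-c}$, any such dependence in the block comes from the observed rows.

\item The steps of \cite{cp} are successive orders in an expansion in $1/n$. In Eq.~(\ref{steps}) each step is a transition from indistinguishable to singular laws, and neither ensemble has to be Gaussian.
\end{itemize}

The results have the following limitations. We treat real symmetric matrices and consecutive eigenvectors. All entries have regular densities, which excludes the zero diagonal of \cite{cp}; some continuity is needed, since for discrete entries the block has a discrete law. The threshold is located up to factors $n^{o(1)}$. At the centre of the spectrum Theorems \ref{th1} and \ref{th2} hold, but we do not claim that the threshold is sharp there.

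\section{Supporting information Appendix: outline and index}

Let $F$ be any bounded statistic of the block. We interpolate between two ensembles and expand the derivative of $\E F$ in sums of derivatives of $F$, indexed by graphs. Although $F$ is only measurable, it has three exact symmetries.
\begin{enumerate}
\item It is unchanged by small perturbations of $H$ on the orthogonal complement of the observed eigenvectors. This gives a second moment identity, and a bound with square-root cancellation for every graph sum.
\item It is unchanged by rotations of the hidden coordinates. This gives Ward identities that split hidden vertices until they have degree at most two.
\item It is unchanged when $H$ is replaced by an increasing function of $H$. This removes the terms that act on the eigenvalues only.
\end{enumerate}

We borrow the reverse heat flow \cite{eprsy}, the entrywise interpolation \cite{ky2}, the cumulant expansion \cite{kkp}, the local semicircle law \cite{eyy} and a gap estimate \cite{tv3}. The change of variables in Lemma \ref{gram} is a partial diagonalisation, a method used for eigenvectors of Gaussian-divisible matrices in \cite{os}.

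The appendices are:

A) Reductions and spectral estimates

B) A second moment identity and graph sums

C) Ward identities and proof of Theorem \ref{th1}

D) Rotations of finitely many rows

E) Proofs of Theorems \ref{th2} and \ref{th3}

\section{Appendix A: Reductions and spectral estimates}

\subsection{Conventions}

In the estimates for all three theorems $\delta\le n^{-c_0}$, with $c_0>0$ depending on $c$ and $k$. The numbers of indices, derivatives and graphs in each argument are bounded in terms of $c$ and $k$. A small $\eps>0$ is chosen after these bounds, and we set
\[
t=n^{-\eps},\qquad \eta=n^{-1-\eps}.
\]
We write $X\lesssim Y$, or $X=\tO(Y)$, if $|X|\le n^{C\eps}Y$ for large $n$, with $C$ independent of $\eps$. An error is \emph{negligible} if it can be made $O(n^{-D})$ for any prescribed $D$. Such errors are omitted. We fix a smooth $\chi:\mathbb R\to[0,1]$, equal to $1$ on $[-1,1]$ and supported in $[-2,2]$.

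\subsection{Extraction of a Gaussian component}

Let $\rho$ be regular. Put $t'=t$ for an off-diagonal law and $t'=2t$ for a diagonal one, and
\[
\rho_0(x)=\chi(t^ax)\rho(x),\qquad \tilde\rho=\rho+\sum_{j=1}^{M-1}\frac{(-t'/2)^j}{j!}\rho_0^{(2j)} .
\]
Given $M$, for $a>0$ small and $n$ large Eq.~(\ref{regular}) gives $|\tilde\rho-\rho|\le\rho/2$. Thus $\tilde\rho$ is a centred probability density, with tails bounded uniformly in $n$. By Taylor's formula for the heat semigroup, its convolution with the Gaussian of variance $t'$ differs from $\rho$ by $O(t^M)$, in $L^1$ with any polynomial weight. This $M$ may be chosen after $\eps$, so the changes in the law of the matrix and in the moments are negligible. A negligible dilation of $\tilde\rho$ restores the variance exactly.

Given two ensembles, let $\sqrt n\,A^\tau$ have independent entries with densities $(1-\tau)\tilde\rho+\tau\tilde\rho'$, for $0\le\tau\le1$. Put
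\[
H^\tau=A^\tau+\Xi,
\]
where $\Xi$ is independent of $A^\tau$ and has density $\varphi(\Xi)\propto\exp(-n\tr\Xi^2/4t)$.

For a measurable $\phi$ with values in $[-1,1]$, let $F(H)$ be the average of $\phi(U_{r,I}(H))$ over the signs. Set $F=0$ if an eigenvalue with label in $I$ is multiple. To prove Theorems \ref{th1} and \ref{th2} it suffices to bound $\frac d{d\tau}\E F(H^\tau)$ uniformly in $\phi$ and $\tau$. We drop the index $\tau$. The density of $H$ is a Schwartz function, so derivatives of $F$ under an expectation are defined in the sense of distributions.

\subsection{Good matrices}

Let $G(\zeta)=(H-\zeta)^{-1}$, and let $s(\zeta)=(-\zeta+\sqrt{\zeta^2-4})/2$ be the Stieltjes transform of the semicircle density $\rho_{sc}$. Call $H$ \emph{good} if
\begin{gather}
|G_{ij}(\zeta)-s(\zeta)\mathbf 1_{i=j}|\le n^\eps\Big(\sqrt{\frac{\im s(\zeta)}{n\im\zeta}}+\frac1{n\im\zeta}\Big),\label{local}\\
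|\lambda_l-\gamma_l|\le n^{\eps-2/3}\min(l,n+1-l)^{-1/3},\qquad u_l(i)^2\le n^{\eps-1},\label{rigid}
\end{gather}
for all $i,j,l$ and all $\zeta$ with $|\operatorname{Re}\zeta|\le5$ and $n^{\eps-1}\le\im\zeta\le5$. For good $H$ the eigenvalue counting function is within $\tO(1)$ of its semicircle value, and
\begin{equation}
\max_{i,j}|G_{ij}(\zeta)|\lesssim\frac1n\sum_l\frac1{|\lambda_l-\zeta|}\lesssim1+\frac1{n\operatorname{dist}(\zeta,\operatorname{spec}H)} .
\label{crude}
\end{equation}

By \cite[Theorems 2.1 and 2.2]{eyy}, a matrix with independent centred entries, uniform stretched exponential tails, and variances of order $1/n$ summing to $1$ in each row, is good outside an event of negligible probability, for every $\eps>0$. Our matrices take this form after multiplication on both sides by a diagonal matrix $1+O(1/n)$. This changes them by $O(1/n)$ in norm, which (\ref{local}) and (\ref{rigid}) absorb.

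Outside an event of negligible probability, \emph{every matrix obtained from $H$ by changing boundedly many entries by at most $n^{-1/2+\eps/4}$ is also good}. To see this, use the result with $\eps/4$. The resolvent identity preserves (\ref{local}), whose bracket is at least a constant times $n^{-1/2}$, and the eigenvector bound follows from the resolvent bound. Interlacing preserves the eigenvalue bound. At the two ends one also uses that, by (\ref{crude}), no eigenvalue can be created beyond $\pm(2+n^{-2/3+\eps/2})$.

\subsection{Smooth cutoffs}

Let $h:\mathbb R\to[0,1]$ be smooth, equal to $1$ on $(-\infty,1/4]$ and to $0$ on $[1/2,\infty)$. Put $\sigma_0=\sigma_n=1$ and, for $0<a<n$,
\[
\sigma_a(H)=1-h\Big(\frac1\eta\int_{\lambda_a}^{\lambda_{a+1}}h\Big(\tr\chi\Big(\frac{H-y}\eta\Big)\Big)dy\Big).
\]
The integrand is $0$ within distance $\eta$ of the spectrum and $1$ beyond distance $2\eta$. Hence $\sigma_a$ is smooth. It vanishes if $\lambda_{a+1}-\lambda_a\le2\eta$ and equals $1$ if $\lambda_{a+1}-\lambda_a\ge5\eta$. At a good $H$,
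\begin{equation}
D^p\sigma_a(H)[Y_1,\dots,Y_p]\lesssim\prod_j\|Y_j\|_*,\qquad \|Y\|_*=n\max_{l,l'}|u_l^TYu_{l'}| .
\label{cut}
\end{equation}
Indeed, only a set of $y$ of length $4\eta$ contributes to the derivatives, so it is enough to treat $\tr f(H)$ with $f=\chi((\cdot-y)/\eta)$. Apply the Helffer--Sj\"ostrand formula to $f'$. It expresses the $p$-th derivative through traces $\tr(GY_1\cdots GY_p)$, integrated over a box of side $O(\eta)$ against a weight $O(\eta^{-2}|\im\zeta/\eta|^p)$. By (\ref{crude}) each trace is $\lesssim|\eta/\im\zeta|^p\prod\|Y_j\|_*$.

Write $I=(a_0,b_0]$. For intervals of labels $J=(a,b]\supset I$ with $a_0-a,\ b-b_0\le n^{C\eps}$, set
\[
\pi_J=\sigma_a\sigma_b\prod_{a<l\le a_0}(1-\sigma_l)\prod_{b_0\le l<b}(1-\sigma_l).
\]
There are $\tO(1)$ such $J$, each $\pi_J$ satisfies (\ref{cut}), and $0\le\sum_J\pi_J\le1$. For $C$ large a good matrix cannot have $n^{C\eps}$ consecutive gaps below $5\eta$. Therefore $\sum_J\pi_J=1$ on good matrices.

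\subsection{The spectral projector}

Suppose that the eigenvalues with labels in $J$ are separated from the others. Let $P$ be their spectral projector, $Q=1-P$, and $K(\zeta)=\sum_{l\notin J}u_lu_l^T/(\lambda_l-\zeta)$. A subscript $X$ means that $H$ is replaced by $H+X$.

\begin{lemma}\label{proj}
Let $H$ be good, with the gaps at the ends of $J$ at least $2\eta$. Let $S$ be a set of indices of bounded size. For $C$ large, $P_X$ and $K_X$ extend analytically to the complex symmetric $X$ supported on $S\times S$ with $\|X\|\le n^{-C\eps}$. There are a contour $\mathcal C$, enclosing exactly the continued eigenvalues with labels in $J$, and a bounded function $\psi$ on $\mathcal C$, such that for these $X$:
\begin{itemize}
\item[(a)] $(P_X)_{SS}=\delta\big(\sum_{p\ge0}b_pX^p+\mathcal E\big)$, with scalars $b_p\lesssim p+1$ and $\|\mathcal E\|\lesssim m^{-1/2}$;
\item[(b)] $K_X(\zeta)_{SS}=\sum_{p\ge0}b_p(\zeta)X^p+\mathcal E(\zeta)$ on $\mathcal C$, with scalars $b_p(\zeta)\lesssim1$ and $\|\mathcal E(\zeta)\|\lesssim\psi(\zeta)$;
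\item[(c)] $\oint_{\mathcal C}(\psi^2+m^{-1})\,|\tr G_X(\zeta)+n\zeta/2|\,|d\zeta|\lesssim1$;
\item[(d)] $u_l^TP_Xe_i\lesssim n^{-1/2}$ for all $l$ and all $i\in S$.
\end{itemize}
The scalars do not depend on $X$ and their bounds are uniform in $p$. If $J=I$, then $b_1=\bar\gamma+\tO(1/m)$.
\end{lemma}

\begin{proof}
Let $E=\gamma_{\min I}$. Define $\ell$ and $\varrho$ by $\varrho=(2-|E|+\ell)^{1/2}$ and $n\ell\varrho=m$. By (\ref{rigid}), the eigenvalues with labels in $J$ lie within $\tO(\ell)$ of $E$. For $j=1,2$ let $\mathcal C_j$ be the rectangle with horizontal sides at heights $\pm j\ell$ and vertical sides at distance $j\eta/2$ outside $[\lambda_{\min J},\lambda_{\max J}]$. Put $\mathcal C=\mathcal C_1$ and
\[
y=|\im\zeta|+\frac1n,\qquad\psi(\zeta)=\sqrt{\frac\varrho{ny}}+\frac1{ny}.
\]
On both contours $s+\zeta/2\lesssim\varrho$, and $g=G_{SS}$ equals $s+\tO(\psi)$. The latter follows from (\ref{local}), or from (\ref{crude}) when $|\im\zeta|<n^{\eps-1}$. On and between the contours $\|Xg\|\le1/2$, so no eigenvalue of $H+X$ lies there. On the contours
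\[
(G_X)_{SS}=g(1+Xg)^{-1}=\sum_{p\ge0}(-1)^ps^{p+1}X^p+\tO(\psi).
\]
Insert this in
\[
P_X=-\frac1{2\pi i}\oint_{\mathcal C_2}G_X(\zeta')\,d\zeta',\qquad K_X(\zeta)=\frac1{2\pi i}\oint_{\mathcal C_2}\frac{G_X(\zeta')}{\zeta'-\zeta}\,d\zeta' .
\]

For (a), the error is controlled by $\oint\psi\,|d\zeta'|\lesssim\sqrt m/n$. Collapsing the contour gives $\delta b_p=(-1)^p\pi^{-1}\int\im s(x+i0)^{p+1}dx$, over the enclosed real interval. Since $|s|\le1$, we get $|b_p|\le(p+1)b_0\lesssim p+1$. Since $s^2=-1-xs$, we get $\delta b_1=\int x\rho_{sc}(x)dx$, which gives the last assertion.

For (b), use $\oint|d\zeta'|/|\zeta'-\zeta|=O(\log n)$. This bounds $b_p(\zeta)$, and also the error from the part of $\mathcal C_2$ where $y'\ge y/2$, because there $\psi(\zeta')\le2\psi(\zeta)$. On the remaining part $|\zeta'-\zeta|\ge y/2$, and the integral of $\psi(\zeta')$ is $\lesssim y\psi(\zeta)$.

For (c), the counting function and (\ref{crude}) give $\tr G-ns\lesssim1/y$. Also $\tr G_X-\tr G=-\tr[(1+Xg)^{-1}Xg']\lesssim1/y$. Hence $\tr G_X+n\zeta/2\lesssim n\varrho+1/y$. The right side is $O(n)$ and has integral $\tO(m)$, while $\psi^2=O(1/(ny))$.

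For (d), integrate $u_l^TG_Xe_i=(\lambda_l-\zeta')^{-1}u_l^T(1-XG_X)e_i$ over $\mathcal C_2$.
\end{proof}

\section{Appendix B: A second moment identity and graph sums}

\subsection{The identity}

For small symmetric $V,V'$ put $\tilde H=H+V+V'$. With $Q,K,\lambda_l$ those of $\tilde H$, define
\begin{gather*}
R(H;V,V')=\pi_J(\tilde H-QVQ)\,\pi_J(\tilde H-QV'Q)\,e^{\Phi},\\
\Phi=\frac n{2t}\tr(VV'-QVQV')+\sum_{l\in J}\log\frac{\det(1-VK(\lambda_l))\det(1-V'K(\lambda_l))}{\det(1-(V+V')K(\lambda_l))}.
\end{gather*}
We set $R=0$ if a gap at an end of $J$ is below $\eta$. The function $R$ is smooth, and invariant under simultaneous orthogonal conjugation of its three arguments.

\begin{lemma}\label{gram}
Let $F_J(A)=\E_\Xi(F\pi_J)(A+\Xi)$. For every real symmetric $A$ and every differential operator $\mathcal D$ with real constant coefficients,
\[
|\mathcal DF_J(A)|^2\le\E_\Xi\,\mathcal D_V\mathcal D_{V'}R(A+\Xi;V,V')\big|_{V=V'=0}.
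\]
\end{lemma}

\begin{proof}
Parametrise a matrix $H$ by $P$ and by its restrictions to the ranges of $P$ and $Q$. By Weyl's integration formula, Lebesgue measure has in these coordinates a density proportional to $\mathcal J(H)=\prod_{l\in J,\,l'\notin J}|\lambda_l-\lambda_{l'}|$.

Let $\|V\|,\|V'\|<\eta/8$. Near the support of $\pi_J$, the map $T_VH=H+QVQ$ fixes the eigenpairs with labels in $J$ and translates the restriction to the range of $Q$. Thus $F\circ T_V=F$ and $T_VT_{V'}=T_{V+V'}$. The Jacobian of $T_V$ is
\[
\frac{\mathcal J(T_VH)}{\mathcal J(H)}=\prod_{l\in J}\det(1+VK(\lambda_l)).
\]
Changing variables by $T_V$ gives $F_J(A+V)=\E_\Xi(FL_V)(A+\Xi)$, where
\[
L_V(H)=\pi_J(T_VH)\,\frac{\mathcal J(T_VH)}{\mathcal J(H)}\,\frac{\varphi(H-A-V+QVQ)}{\varphi(H-A)} .
\]
Since $|F|\le1$, the Cauchy--Schwarz inequality bounds $|\mathcal DF_J(A)|^2$ by the value of $\mathcal D_V\mathcal D_{V'}\E_\Xi L_VL_{V'}$ at $V=V'=0$. In the integral $\E_\Xi L_VL_{V'}$ use
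\[
\frac{\varphi(X-B)\varphi(X-B')}{\varphi(X)}=\varphi(X-B-B')\,e^{\frac n{2t}\tr BB'}
\]
with $X=H-A$, $B=V-QVQ$ and $B'=V'-QV'Q$. Then change variables to $\tilde H=T_{V+V'}H$. The Gaussian weight becomes $\varphi(\tilde H-V-V'-A)$, and the Jacobians combine into
\[
\frac{\mathcal J(T_{-V}\tilde H)\,\mathcal J(T_{-V'}\tilde H)}{\mathcal J(\tilde H)\,\mathcal J(T_{-V-V'}\tilde H)} .
\]
Hence $\E_\Xi L_VL_{V'}=\E_\Xi R(A+\Xi;V,V')$.
\end{proof}

\subsection{Derivatives of $R$}

We bound the derivatives of $R$ in a form that also serves Appendix D. Let $S$ be a bounded set of indices and let $S^1,\dots,S^\nu$ be disjoint subsets of it, called \emph{groups}; $\nu=0$ is allowed. Choose columns $j_1,\dots,j_\nu\notin S$, and call $\alpha$ \emph{shared} if $j_\alpha=j_\beta$ for some $\beta\ne\alpha$. Consider the perturbations
\begin{equation}
Z=Y+\sum_{\alpha=1}^\nu\big(z_\alpha e_{j_\alpha}^T+e_{j_\alpha}z_\alpha^T\big),
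\label{Z}
\end{equation}
with $Y$ symmetric and supported on $S\times S$, and $z_\alpha$ supported on $S^\alpha$.

Call a smooth function $f(H)$ \emph{tame} if it has the following two properties. Its derivatives are bounded by powers of $n+\|H\|$. For every good $H$ and every choice of columns, each derivative of $f(H+Z)$ at $Z=0$ is $\lesssim m^{a/2+b/4}$, where $a\ge0$ is its order in $Y$ and $b\ge0$ its total order in the shared $z_\alpha$.

\begin{lemma}\label{tame}
Let $\mathcal D_1$ be a product of derivatives in entries of $V$ in $S_1\times S_1$, and $\mathcal D_2$ a product of derivatives in entries of $V'$ in $S_2\times S_2$. Let $d_i$ be the total number of occurrences of the index $i$ in the two products. Then
\[
\Big(\prod_{i\in S_1\cap S_2}m^{-d_i/4}\Big)\,\mathcal D_1\mathcal D_2R(H;0,0)
\]
is tame, for $S=S_1\cup S_2$ and any groups each of which lies in $S_1\setminus S_2$ or in $S_2\setminus S_1$.
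\end{lemma}

\begin{proof}
All derivatives vanish unless the gaps at the ends of $J$ are at least $2\eta$. Given these gaps, the polynomial bounds follow from the contour formulas. Let now $H$ be good.

Put $q_i=m^{-1/4}$ on $S_1\cap S_2$ and $q_i=1$ elsewhere. Let $V,V'$ be supported on $S_1\times S_1$ and $S_2\times S_2$. Consider the complex polydisc
\[
|V_{ij}|,|V'_{ij}|\le q_iq_j,\qquad |Y_{ij}|\le m^{-1/2},\qquad
\|z_\alpha\|_\infty\le\begin{cases}m^{-1/4}&\alpha\text{ shared},\\1&\text{otherwise},\end{cases}
\]
shrunk by a factor $n^{-C\eps}$. We apply Lemma \ref{proj} to $X=V+V'+Z$ and show that $\Phi\lesssim1$.

Expand the logarithm in $\Phi$, with $\zeta\in\mathcal C$ in place of $\lambda_l$, and insert (b). The result is an absolutely convergent sum over closed walks on a bounded set of indices. The steps of a walk are entries of $V$, $V'$, $Z$ or $\mathcal E(\zeta)$. Walks that lack a $V$-step or a $V'$-step cancel. Each remaining walk contains a passage from a $V$-step to a $V'$-step, and a passage back, made only of $Z$- and $\mathcal E$-steps. There are three possibilities for a passage.
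\begin{itemize}
\item It contains an $\mathcal E$-step, which gives a factor $\tO(\psi)$.
\item It contains a $Y$-step or goes through a shared column, which gives $m^{-1/2}$.
\item It is empty. It then sits at an index $i\in S_1\cap S_2$, and the two adjacent steps give $q_i^2=m^{-1/2}$.
\end{itemize}
There is no other case: a nonempty path through unshared columns stays in one group and its column, so it cannot join $S_1$ to $S_2$. The two passages use different factors. The logarithm is therefore $\lesssim\psi^2+m^{-1}$ on $\mathcal C$. It is analytic inside $\mathcal C$, and its sum over $l\in J$ is its integral against $-(\tr G_X+n\zeta/2)\,d\zeta/2\pi i$. By (c) the sum is $\tO(1)$.

The first term of $\Phi$ equals $\frac n{2t}\tr(PVV'+VPV'-PVPV')$. By (a) it is $m/2t$ times a sum over walks of the same kind, with $\psi$ replaced by $m^{-1/2}$. It is $\tO(1)$ as well.

Since $\Phi=0$ at $V=0$, the Schwarz lemma gives $|\Phi|\le1$ after a further shrinking by $n^{-C\eps}$. Cauchy's inequalities then give the required bounds for $e^\Phi$. Finally, (d) gives $\|X-Q_XVQ_X\|_*\lesssim1$ on the polydisc, and likewise for $V'$. Cauchy's inequalities, (\ref{cut}) and the chain rule give the required bounds for the two factors $\pi_J$.
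\end{proof}

\subsection{Graph sums}

Let $\partial_{ij}$ be the derivative with respect to the matrix $x=\sqrt nH$ in the direction $e_ie_j^T+e_je_i^T$. A \emph{graph} $\Gamma$ may have multiple edges, loops and isolated vertices, and each vertex is marked visible or hidden. A loop counts twice in the degree $d_v$. An \emph{embedding} assigns distinct indices of the right type to the vertices, and $\partial_\Gamma$ is then the product of the $\partial_{ij}$ over the edges. Define
\[
[\Gamma]=\sum_{\rm embeddings}\E\,\partial_\Gamma F,\qquad
w_N(d)=Nn^{-d/4}+\sqrt N\,\delta^{d/4}.
\]
For an unmarked graph, $\{\Gamma\}$ denotes the same sum over all assignments of distinct indices in $\{1,\dots,n\}$.

\begin{lemma}\label{apriori}
We have $\{\Gamma\}\lesssim\prod_vw_n(d_v)$ and
\[
[\Gamma]\lesssim W(\Gamma):=\prod_{v\ {\rm hidden}}w_n(d_v)\prod_{v\ {\rm visible}}w_r(d_v).
\]
\end{lemma}

\begin{proof}
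The contribution of $F(1-\sum_J\pi_J)$ is negligible, as one sees by moving the derivatives onto $\varphi$. For each $J$ apply Lemma \ref{gram} to $\mathcal D=\sum\partial_\Gamma$ and average over $A$. This bounds the square of the contribution of $J$ by a sum over pairs of embeddings. Classify the pairs by their coinciding indices and use Lemma \ref{tame}.

Consider a vertex of degree $d$ that ranges over $N$ indices. The scaling $x=\sqrt nH$ gives it a factor $n^{-d/4}$. If its index does not occur in the other embedding, it contributes $Nn^{-d/4}$ in all. Two coinciding vertices of degrees $d,d'$ contribute together $N\delta^{(d+d')/4}$. Each class is therefore $\lesssim W(\Gamma)^2$. The proof for $\{\Gamma\}$ is the same.
\end{proof}

The weights $w_N(d)$ decrease in $d$, and we shall use
\begin{equation}
\begin{gathered}
w_n(d)\le2n^{1-d/4}\ \ (d\le2),\qquad w_n(3)\le2\sqrt n\,\delta^{1/4},\\
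w_n(d-1)\le n^{1/4}w_n(d),\qquad w_r(2)\le2\sqrt r .
\end{gathered}
\label{weights}
\end{equation}

\subsection{Expansion rules}

For a monomial $x^\mu$ in the entries and any fixed $M$,
\begin{equation}
\E\,x^\mu\partial^\alpha F=\sum_{|\beta|<M}c_{\mu\beta}\,\E\,\partial^{\alpha+\beta}F+\tO(\delta^{M/2}).
\label{cumul}
\end{equation}
Here $\beta$ involves only the entries present in $x^\mu$. The $c_{\mu\beta}$ are the coefficients that make the formula exact on polynomials. Up to the factor $2$ in $\partial_{ii}$, they are those of the formal series $\E x^\mu e^{z\cdot x}/\E e^{z\cdot x}$. They are bounded and factorise over the entries. An entry that occurs once in $x^\mu$ must receive at least one derivative. If it is off-diagonal, a single derivative has coefficient $1$.

In the same way, let $D_p$ be the graph of two vertices joined by $p$ edges, and $O_p$ that of one vertex with $p$ loops. Then
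\begin{equation}
\frac d{d\tau}\E F=\sum_{p<M}\ \sum_{\Gamma=D_p,\,O_p}c_\Gamma[\Gamma]+\tO(n^2\delta^{M/2}),
\label{interp}
\end{equation}
where all markings are summed. The $c_\Gamma$ are bounded. They are negligible if the two laws of the corresponding entry have equal moments through order $p$.

To prove both formulas, average $F(A+\Xi)$ over $\Xi$ and over all entries of $\sqrt nA$ except the boundedly many entries $a$ involved. Call the result $\bar F(a)$. Lemmas \ref{gram} and \ref{tame}, with $S_1=S_2$, and the stability of good matrices give $\partial^\beta\bar F(a)\lesssim\delta^{|\beta|/2}$ for $|a|\le n^{\eps/5}$. Larger $a$ contribute negligibly, since always $\partial^\beta\bar F=O(t^{-|\beta|/2})$. After Gaussian integration by parts, both sides of (\ref{cumul}) are integrals of polynomials in $a$ times derivatives of $\partial^\alpha\bar F$. They agree when $\partial^\alpha\bar F$ is a polynomial of degree less than $M$, and the Taylor remainder gives the stated error. For (\ref{interp}), apply the same argument to $\int\bar F\,(\tilde\rho'-\tilde\rho)\,da$ for each entry. Since $\delta\le n^{-c_0}$, the remainders are negligible.

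\section{Appendix C: Ward identities and proof of Theorem \ref{th1}}

\subsection{Splitting a hidden vertex}

For $i\ne b$, the generator of conjugation by rotations of the plane $(e_i,e_b)$ is
\[
L=\sum_{j\ne i,b}(x_{ij}\partial_{bj}-x_{bj}\partial_{ij})+(x_{ii}-x_{bb})\partial_{ib}+x_{ib}(\partial_{bb}-\partial_{ii}).
\]
Let $v$ be a vertex of $\Gamma$ of degree $d\ge1$. Form $\Gamma'$ by moving one half-edge from $v$ to a new vertex $v'$ of the same type. Moving a second half-edge from $v$ to $v'$ gives $d-1$ graphs $\Gamma''$, which we call the \emph{splittings} of $\Gamma$ at $v$. Embed $v$ at $i$ and $v'$ at $b$. Commuting a product of derivatives with $L$ replaces one index $i$ by $b$, or one index $b$ by $i$ with a minus sign. Thus
\begin{equation}
\partial_\Gamma-\sum\partial_{\Gamma''}=L\partial_{\Gamma'}-\partial_{\Gamma'}L .
\label{comm}
\end{equation}

Assume in this subsection that $r\le n/2$ and that $v$ is hidden. Then $LF=0$. Apply (\ref{comm}) to $F$, expand $\E L\partial_{\Gamma'}F$ by (\ref{cumul}), and sum over the embeddings of $\Gamma'$. For each $j\ne i,b$ the two terms $\partial_{ij}\partial_{bj}$ cancel, because the variances are equal. If $\Gamma$ has $h_\Gamma$ hidden vertices, we obtain
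\begin{equation}
(n-r-h_\Gamma)[\Gamma]=\sum[\Gamma'']+\sum_\Lambda c_\Lambda[\Lambda],\qquad c_\Lambda=O(1).
\label{ward}
\end{equation}
Each \emph{correction} $\Lambda$ is $\Gamma'$ with one of the following additions:
\begin{itemize}
\item[(i)] $p\ge3$ edges from a third vertex $v''$ to $v$ and $v'$, at least one to each, where $v''$ is old or new and of either type;
\item[(ii)] $p\ge2$ edges with both ends in $\{v,v'\}$.
\end{itemize}
Define
\[
W_0(\Gamma)=\prod_{v\ {\rm hidden}}n^{1-d_v/4}\prod_{v\ {\rm visible}}w_r(d_v),\qquad
\theta=n^{-1/2}+n^{-3/4}\sqrt r\,\delta^{3/4}.
\]
Then
\begin{equation}
\begin{aligned}
W(\Gamma'')&\le CnW(\Gamma),&W_0(\Gamma'')&=nW_0(\Gamma),\\
W(\Lambda)&\le Cn\delta^{1/4}W(\Gamma),\qquad&W_0(\Lambda)&\le Cn\theta\,W_0(\Gamma).
\end{aligned}
\label{gain}
\end{equation}
The first line follows from (\ref{weights}). We check the second.

In case (i) the degree of $v$ has not decreased, $v'$ has degree at least $2$, and a new $v''$ has degree at least $3$. This gives the bound on $W$. In $W_0$ the pair $v,v'$ gains the factor $n^{1-p/4}\le n^{1/4}$, and $v''$ gains at most $n^{1/4}+w_r(3)\le2n^{3/4}\theta$.

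In case (ii), either $v$ has degree at least $d$ and $v'$ at least $1$, or $v$ has degree $d-1$ and $v'$ at least $2$. So $W$ gains at most $2n^{3/4}\le2n\delta^{1/4}$. The weight $W_0$ gains $n^{1-p/2}\le1$.

\begin{lemma}\label{hidden}
Let $r\le n/2$. For every graph, $[\Gamma]\lesssim W_0(\Gamma)$. At any hidden vertex of positive degree,
\begin{equation}
[\Gamma]=\frac1{n-r-h_\Gamma}\sum[\Gamma'']+\tO\big(\theta W_0(\Gamma)\big).
\label{split}
\end{equation}
If some hidden vertex has odd degree, then $[\Gamma]\lesssim\theta W_0(\Gamma)$.
\end{lemma}

\begin{proof}
Apply (\ref{ward}) repeatedly at hidden vertices of degree at least $3$. Stop a branch when no such vertex is left, or when the branch has undergone $M$ corrections. A splitting lowers $\sum_v(d_v-2)_+$, so the process ends after boundedly many steps.

If all hidden degrees are at most $2$, then $W\le CW_0$. By Lemma \ref{apriori} and the right column of (\ref{gain}), the branches of the first kind contribute $\tO(W_0(\Gamma))$. By the left column, those of the second kind contribute $\tO(\delta^{M/4}W(\Gamma))$. For $M$ large $\delta^{M/4}W(\Gamma)\le W_0(\Gamma)$. This proves the first claim.

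Applying it to the corrections in (\ref{ward}) gives (\ref{split}). Repeated use of (\ref{split}) lowers an odd degree to $1$, where there is no splitting left. This proves the last claim.
\end{proof}

\subsection{Terms that act on the eigenvalues only}

Let $C_4$ be the cycle of length four.

\begin{lemma}\label{null}
Let $\Gamma$ be one of $D_2$, $O_1\sqcup O_1$, $D_2\sqcup D_2$, $C_4$, and let $|\Gamma|$ be its number of vertices. For every $r\le n$ we have $\{\Gamma\}\lesssim n^{|\Gamma|/2}\delta^{1/4}$.
\end{lemma}

\begin{proof}
The local flows $\dot x=1$, $\dot x=x$ and $\dot x=x^3$ preserve the eigenvectors and their order. Hence $F$ is annihilated by
\[
\sum x_{ij}\partial_{ij},\qquad\sum\partial_{ii}\partial_{jj},\qquad\sum x_{ij}x_{i'j'}\partial_{ij}\partial_{i'j'},\qquad\sum x_{ij}x_{ji'}x_{i'j'}\partial_{j'i},
\]
where all indices are summed freely. Take expectations, sort the terms by their coinciding indices, and use (\ref{cumul}), Lemma \ref{apriori} and (\ref{weights}).

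The first identity expresses $\{D_2\}$ through $\{D_p\}$ with $p\ge3$ and $\{O_p\}$ with $p\ge2$. So $\{D_p\}\lesssim n\delta^{1/2}$ for all $p\ge2$. The second gives $\{O_1\sqcup O_1\}=-\{O_2\}\lesssim\sqrt n$.

In the last two identities, four distinct indices give $\{D_2\sqcup D_2\}$ and $\{C_4\}$ respectively, with coefficient $1$. They also give graphs with additional edges, which are $\lesssim n^2\delta^{1/2}$. One or two distinct indices give $\tO(n^{3/2})$, because the total degree is at least $2$.

With three distinct indices, all degrees are at least $2$ and the contribution is $\tO(n^{3/2})$, with one exception. In the fourth identity the closed walk $i,j,i',j'$ may run twice over a path of two edges. One of these edges then carries $p\ge2$ derivatives. If the other carries none, the term is a bounded multiple of $(n-2)\{D_p\}\lesssim n^2\delta^{1/2}$. Otherwise it is $\lesssim n^{7/4}\le n^2\delta^{1/4}$.
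\end{proof}

\subsection{Proof of Theorem \ref{th1}}

By (\ref{interp}), it suffices to prove that for graphs with only hidden vertices
\begin{equation}
[D_p]\lesssim\delta^{1/4}+\sqrt{r/n}\quad(p\ge3),\qquad [O_p]\lesssim\delta^{1/4}+\sqrt{r/n}\quad(p\ge2).
\label{hh}
\end{equation}
The argument uses only $r\le n/2$ and $\delta\le n^{-c_0}$.

For $D_p$ with $p\ge5$ and $O_p$ with $p\ge3$, Lemma \ref{hidden} gives $\tO(n^{-1/2})$.

For $D_4$ and $O_2$ we have $W_0=1$. Splitting both vertices of $D_4$ by (\ref{split}) produces $D_2\sqcup D_2$ and $C_4$, with coefficients $O(n^{-2})$. Splitting $O_2$ produces $O_1\sqcup O_1$ and $D_2$, with coefficients $O(n^{-1})$. The error is $\tO(\theta)$, and $\theta\le2n^{-1/4}\le2\delta^{1/4}$. For each of these four graphs, the hidden sum $[\Gamma]$ differs from $\{\Gamma\}$ by the markings that have a visible vertex. Those are $\lesssim n^{|\Gamma|/2}\sqrt{r/n}$, since $w_r(2)\le2\sqrt r$. Lemma \ref{null} now gives (\ref{hh}).

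For $D_3$ we have $W_0=\sqrt n$. Apply (\ref{ward}) at the first vertex, and again at that vertex in each splitting, where it has degree $1$. Only corrections remain. If $v''$ is the second vertex of $D_3$, the factor $\theta$ in (\ref{gain}) improves to $n^{-3/2}\le\theta^2$. In every other correction that vertex still has degree $3$, and Lemma \ref{hidden} gives a second factor $\theta$. Hence $[D_3]\lesssim\sqrt n\,\theta^2\lesssim n^{-1/2}+r/n$.

This proves (\ref{hh}). Choosing $\eps$ small in terms of $\xi$ proves the theorem. \qed

\section{Appendix D: Rotations of finitely many rows}

Let $S$ and the groups $S^1,\dots,S^\nu$ be as in (\ref{Z}). In each $\mathbb R^{S^\alpha}$ fix an oriented plane, and let $O_\alpha(\vartheta)$ be the rotation of that plane by the angle $\vartheta$. A function $f$ has \emph{charges} $q_1,\dots,q_\nu\in\mathbb Z$ if
\[
f\big(O_\alpha(\vartheta)HO_\alpha(\vartheta)^T\big)=e^{iq_\alpha\vartheta}f(H)\qquad\text{for all }\alpha,\vartheta.
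\]
Write $H=H^\circ+Y$, where $Y$ is the $S\times S$ block. Let $f^{[d]}$ be the term of degree $d$ in the Taylor expansion of $f(H^\circ+Y)$ in $Y$.

\begin{lemma}\label{rot}
Let $f$ be tame, with all charges nonzero. Put $q=\max(3,\min_\alpha|q_\alpha|)$ and $g_0=n^{-1/2}+n^{-1/4}\delta^{3/4}$. Then
\begin{equation}
\E f^{[d]}\lesssim\delta^{d/2}\max\big\{g_0^{\,b}:\ b\in\{0,\dots,\nu\},\ q(\nu-b)\le2d\big\}.
\label{taylor}
\end{equation}
The Taylor remainder of order $d$ has expectation $\tO(\delta^{d/2})$, and
\[
\E f\lesssim(g_0+\delta^{q/4})^\nu .
\]
One may take $g_0=n^{-1/2}$ under the following extra hypothesis. Each $z_\alpha$ has complex linear coordinates, of which only one, $\zeta_\alpha$, counts towards $b$ in the definition of tameness; and $\E\zeta_\alpha^3=0$ when $z_\alpha$ is the restriction to $S^\alpha$ of a column $j\notin S$ of $H$.
\end{lemma}

\begin{proof}
Every matrix at which a derivative is evaluated below is obtained from $H$ by shrinking boundedly many entries. All of them are good outside an event of negligible probability. The bound on the remainder thus follows from tameness.

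Choose complex linear coordinates for $Y$ that have definite charges, and write $f^{[d]}=\sum_{|\beta|=d}Y^\beta f_\beta(H^\circ)$. The two factors are independent, and their charges add up to those of $f$. Let $B$ be the set of groups in which $f_\beta$ has nonzero charge, and let $b=|B|$.

We claim that $\E Y^\beta=0$ unless $q(\nu-b)\le2d$. In each group outside $B$ the monomial $Y^\beta$ has charge $q_\alpha$. A coordinate of $Y$ has total absolute charge at most $2$, so $2d\ge(\nu-b)\min|q_\alpha|$. To obtain $2d\ge3(\nu-b)$, write the expectation of a polynomial in $Y$ as the exponential of the cumulant differential operator, evaluated at $0$. That operator is the rotation invariant GOE Laplacian plus two kinds of terms. Diagonal terms have order at least $2$ and touch at most one group. Off-diagonal terms have order at least $3$ and touch at most two groups. A product in which none of these terms touches a group $\alpha\notin B$ is invariant under $O_\alpha$, so it vanishes on $Y^\beta$. Touching all these groups requires order at least $3(\nu-b)/2$. This proves the claim.

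Next we show that $\E f_\beta\lesssim m^{d/2}g_0^{\,b}$. On the matrices $H^\circ$ the generator of $O_\alpha$ is $\sum_{j\notin S}L_{\alpha,j}$, where $L_{\alpha,j}$ rotates the restriction to $S^\alpha$ of column $j$. Since the charges in $B$ are nonzero integers,
\[
|\E f_\beta|\le\sum_{(j_\alpha)_{\alpha\in B}}\Big|\E\prod_{\alpha\in B}L_{\alpha,j_\alpha}f_\beta\Big| .
\]
The restricted columns $z_\alpha$ are independent and centred, with covariance $n^{-1}$ times the identity. So the functional $\E L_{\alpha,j_\alpha}$ annihilates polynomials of degree at most $2$ in $z_\alpha$. Apply Taylor's formula in each $z_\alpha$. It gives a factor $\tO(n^{-3/2})$ if $\alpha$ is unshared within $B$, and $\tO(n^{-3/2}m^{3/4})$ if it is shared. The sum over columns costs $n$ for each unshared $\alpha$ and at most $\sqrt n$ for each shared one. Each group of $B$ therefore contributes $g_0$.

Under the extra hypothesis, expand to one more order in each shared $z_\alpha$. The monomial $\zeta_\alpha^3$ is the only cubic one that could cost $m^{3/4}$. We take $\zeta_\alpha$ of definite charge, as part of the hypothesis, so that $\E L_{\alpha,j_\alpha}\zeta_\alpha^3$ is a multiple of $\E\zeta_\alpha^3=0$. The other cubic monomials cost $n^{-3/2}m^{1/2}\le n^{-1}$, and the quartic remainder costs $n^{-2}m\le n^{-1}$. Each group then contributes $n^{-1/2}$.

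This proves (\ref{taylor}). Each term there is at most $\delta^{q(\nu-b)/4}g_0^{\,b}$. Stopping the expansion at an order $d\ge q\nu/2$ gives the bound on $\E f$.
\end{proof}

\section{Appendix E: Proofs of Theorems \ref{th2} and \ref{th3}}

\subsection{Two estimates for visible vertices}

Suppose that $\mathcal D_1\mathcal D_2$ in Lemma \ref{tame} is replaced by a linear combination of such products that transforms by a character under the rotations $O_\alpha$. By the invariance of $R$, the resulting function of $H$ has definite charges. If they are all nonzero, Lemma \ref{rot} improves the bound on its expectation by the factor
\[
g=n^{-1/2}+\delta^{3/4}
\]
for each group. We use this twice.

First, for $D_3$ with both vertices visible,
\begin{equation}
[D_3]\lesssim r\delta^{3/2}\qquad\text{if }r\delta^{3/2}\le1 .
\label{vis3}
\end{equation}
Follow the proof of Lemma \ref{apriori} and consider a pair of embedded edges. Give each endpoint that is not common to the two edges a new partner index, and let the two form a group. Rotation of that group by $\pi$ changes the sign of the corresponding $\partial_{ij}^3$. So the product of derivatives is a sum of components with odd charge in every group. Pairs of edges with $0$, $1$ and $2$ common indices give
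\[
[D_3]^2\lesssim n^{-3}\big(r^4g^4+r^3g^2m^{3/2}+r^2m^3\big).
\]
Since $rg^2\le4$, this proves (\ref{vis3}).

Second,
\begin{equation}
\{D_4\},\ \{O_2\}\ \lesssim\ mn^{-1/2}+\delta^{1/4}\qquad\text{if }m^2\le n .
\label{vis4}
\end{equation}
Let $\Gamma$ be unmarked, with $p$ edges and all degrees at most $4$. Apply Lemma \ref{gram} to the sum of the operator (\ref{comm}) over all embeddings of $\Gamma'$. This operator is a commutator with $L$, so it has no component of charge zero in the group $\{i,b\}$. Pairs of disjoint embeddings thus gain $g^2\le4m^2/n$. Pairs with $o\ge1$ common indices form a fraction $O(n^{-o})$ of all pairs, and cost at most $m^{2o}$ by Lemma \ref{tame}. It follows that
\[
\{\Gamma\}=\frac1{n-|\Gamma|}\sum\{\Gamma''\}+\tO\big(mn^{-1/2}\,n^{|\Gamma|-p/2}\big).
\]
Split $D_4$ and $O_2$ by this formula, as in the proof of Theorem \ref{th1}. Lemma \ref{null} then gives (\ref{vis4}).

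\subsection{Proof of Theorem \ref{th2}}

If $r>n^{1-c/4}$, replace $r$ by $n$. This can only increase the distance. We may thus assume that either $r\le n^{1-c/4}$ or $r=n$, and that
\[
\Delta:=r\delta^{k/2}\le n^{-c/4}.
\]
By the moment conditions, only the $D_p$ with $p\ge k$ and the $O_p$ with $2p\ge\max(k,4)$ contribute to (\ref{interp}). All their vertices have degree $d\ge k$, so $w_r(d)\le rn^{-d/4}+\sqrt\Delta$.

Let $r\le n^{1-c/4}$. Graphs with only hidden vertices are bounded by (\ref{hh}). A graph with a visible vertex and degrees at least $4$ is $\lesssim r/n+\sqrt\Delta$, by Lemma \ref{hidden}. There remains $D_3$, when $k=3$; in this case $\theta\le2n^{-1/2}$. If both vertices are visible, (\ref{vis3}) gives $\tO(\Delta)$. If one is hidden, it has odd degree, and
\[
[D_3]\lesssim\theta\,n^{1/4}w_r(3)\lesssim r/n+n^{-1/4}.
\]

Let $r=n$. Graphs with degrees at least $5$ are $\lesssim n^{-1/4}+\sqrt\Delta$, by Lemma \ref{apriori}. The graphs $D_4$ and $O_2$ occur only if $k\le4$. Then $m^2/n=n\delta^2\le\Delta$, and (\ref{vis4}) applies. The graph $D_3$ occurs only if $k=3$, and (\ref{vis3}) applies.

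Each bound is $n^{C\eps}$ times a fixed negative power of $n$. Choose $\eps$ small and integrate (\ref{interp}) over $\tau$. \qed

\subsection{Proof of Theorem \ref{th3}}

Here $H$ is the given Wigner matrix, and no Gaussian component is extracted. Take $J=I$ and $\sigma=\sigma_{a_0}\sigma_{b_0}$. We use \cite[Theorem 1.14]{tv3}: for a Wigner matrix with stretched exponential tails and any fixed $\eps>0$, the event $\lambda_{l+1}-\lambda_l\ge n^{-1-\eps/2}$ has probability tending to $1$, uniformly in $l$. Thus $\mathbb P(\sigma=1)\to1$.

Let $S^\alpha$ be the support of the vector $a_\alpha$ in (\ref{ydef}). Since $k\ge3$, we have $a_\alpha^Ta_\alpha=0$. The real and imaginary parts of $a_\alpha$ are therefore orthogonal and of equal length, and a rotation of their plane multiplies $a_\alpha$ by a phase. Consider
\[
f_1=\sigma y_{12}^k,\qquad f_2=\sigma y_{12}^k\bar y_{34}^k,\qquad f_3=\sigma y_{12}^k\bar y_{13}^k,\qquad f_4=\sigma|y_{12}|^{2k}.
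\]
In each case $S$ is the union of the supports involved. The groups are the supports that occur only once, so $\nu=2,4,2,0$ respectively. The charges are $\pm k$.

These functions are tame. Indeed, at a good $H$ in the support of $\sigma$, Lemma \ref{proj}(a) gives
\begin{equation}
y_{12}(H+Z)=\sqrt m\sum_{p\ge1}b_p\,a_1^TZ^pa_2+\tO(1).
\label{yexp}
\end{equation}
Insert (\ref{Z}) in $a_1^TZ^pa_2$. A nonzero term either contains a factor $Y$, or has $j_1=j_2$ and contains both factors $\zeta_1=a_1^Tz_1$ and $\zeta_2=a_2^Tz_2$. So $y_{12}\lesssim1$ on the set where $\|Z\|\le n^{-C\eps}$, $\|Y\|\le m^{-1/2}$, and $|\zeta_\alpha|\le m^{-1/4}$ for shared $\alpha$. The same holds for the conjugate factors, with $\bar a_\alpha$ in place of $a_\alpha$. Cauchy's inequalities and (\ref{cut}) give tameness, with only the coordinates $\zeta_\alpha$ counting towards $b$. These coordinates have charge $\pm1$.

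For $k\ge4$ we have $\sum_j\omega^{3j}=0$, so $\E\zeta_\alpha^3=0$ and Lemma \ref{rot} holds with $g_0=n^{-1/2}$. For $k=3$ we use the general $g_0$. The hypothesis of the theorem gives $\delta^{k/4}\ge n^{c/4-1/2}$. Hence in both cases
\begin{equation}
g_0\le\big(n^{-c/4}+n^{-1/4}\big)\delta^{k/4}.
\label{margin}
\end{equation}
In particular $\E f_3\lesssim\delta^{k/2}$. Also $\E f_4\lesssim1$.

For $f_1$ and $f_2$ put $d_0=k\nu/2$, which is the number of factors $y$ or $\bar y$. The Taylor terms of degree below $d_0$ have $b\ge1$ in (\ref{taylor}), so by (\ref{margin}) they contribute $o(\delta^{d_0/2})$. So does the remainder of order $d_0+1$. To find the term of degree $d_0$, note that (\ref{yexp}) gives
\[
y_{12}(H^\circ+Y)-\sqrt m\,\bar\gamma\,a_1^TYa_2\lesssim1\qquad\text{for }\|Y\|\le n^{-C\eps}m^{-1/4}.
\]
Each derivative in $Y$ of this difference, or of $\sigma$, thus costs at most $m^{1/4}$. The term of degree $d_0$ is therefore $\sigma(H^\circ)$ times the product of the linear parts, up to $\tO(m^{-1/4}\delta^{d_0/2})$. Here $m\ge n^{1/3}$. The factor $\sigma(H^\circ)$ is independent of $Y$, and its expectation tends to $1$ by (\ref{cut}).

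The variable $a_1^Txa_2$ is a sum of $k^2$ independent terms. Its cumulant of order $p$ is $\kappa_p(\sum_j\omega^{pj})^2$, which vanishes for $1\le p<k$. Hence $\E(a_1^Txa_2)^k=k^2\kappa_k$. With $\mu=k^2\kappa_k\bar\gamma^k\delta^{k/2}$ we conclude that
\[
\E f_1=\mu+o(\delta^{k/2}),\qquad\E f_2=\mu^2+o(\delta^k).
\]
Expanding the square and using permutation symmetry,
\[
\E\,\sigma\Big|\binom N2^{-1}\sum_{\alpha<\beta}y_{\alpha\beta}^k-\mu\Big|^2=o(\delta^k)+\tO\Big(\frac{\delta^{k/2}}r+\frac1{r^2}\Big)=o(\delta^k).
\]
For large $n$ the $\gamma_l$, $l\in I$, all have the same sign, so $|\bar\gamma|\ge c$. Together with $\mathbb P(\sigma=1)\to1$, this proves that $\hat\kappa_k\to\kappa_k$ in probability.

Since $\hat\kappa_k$ is a function of the block, the statement on total variation follows. To remove the upper bound on $m$, note that $r^2\ge n^c$. If $m>n^{1-c/(2k)}$, keep only $\lfloor n^{1-c/(2k)}\rfloor$ consecutive labels of $I$. The hypotheses then hold with $c$ replaced by $c/(2k)$. \qed

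\end{document}
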